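# Limits of Relaxed and Inertial Effects in Proximal Point Algorithms with Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the relaxed-inertial proximal point algorithm for prox-convex (for instance, convex) functions that attain their minimum on a linear subspace. The inertial parameters vary freely in $[0,\theta]$ and the relaxation parameters in $[\rho',\rho'']$. For $0<\theta<\sqrt{2/5}$, convergence is guaranteed for all such choices and all $\rho'>0$ if and only if $\rho''\le 2(1-\theta)$. As $\theta\to1$, the best bound on $\rho''$ is $(3.04\ldots+o(1))(1-\theta)^2$, about three times the known one. In both regimes, quadratic functions of one variable are extremal. This fails in between: for $\theta$ slightly below $1/\sqrt2$, we construct a convex function on $\mathbb R^5$ on which the algorithm does not converge, with parameter bounds that ensure convergence on every solvable convex quadratic problem.

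**Keywords:** Proximal point algorithms, Inertia, Relaxation, Prox-convexity, Sharp bounds.

## 1 Introduction

This paper examines how far the parameter range of the relaxed-inertial proximal point algorithm can be enlarged. Grad, Lara and Marcavillaca [10] analyzed this method, taken from Attouch and Cabot [4], for prox-convex functions on linear subspaces. Their Theorem 3.2 gives convergence for nondecreasing inertial parameters $\theta_k\in[0,\theta]$ and arbitrary relaxation parameters $\rho_k\in[\rho',\rho'']$, where $\rho'>0$ is arbitrary and

$$\rho''<\rho_0(\theta):=\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.\tag{1.1}$$

Let $\rho^*(\theta)$ be the best bound that can replace $\rho_0(\theta)$ when the monotonicity of $\{\theta_k\}_k$ is dropped as well. We prove that

$$\rho^*(\theta)=2(1-\theta)\ \text{ if }0<\theta<\sqrt{2/5},\qquad \rho^*(\theta)\ge2(1-\theta)^2\ \text{ if }\tfrac12<\theta<1,\qquad \lim_{\theta\to1}\frac{\rho^*(\theta)}{(1-\theta)^2}=3.04\ldots$$

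Thus (1.1) is improved for every $\theta\in\,]0,1[$. For $\rho''=1$, the usual condition $\theta<1/3$ becomes $\theta\le1/2$, and $1/2$ is optimal. Our counterexamples use convex functions and constant inertia, so they also limit any improvement under the original hypotheses of [10].

The bound $1/3$ is due to Alvarez and Attouch [2], relaxation was added in [1], and the curve (1.1) appears in [3]. These works treat monotone inclusions. The conditions of [12] link consecutive parameters and reduce to (1.1) when the parameters converge, while decreasing inertia is treated in [13]. In convex minimization, larger values are allowed for suitably coupled parameter sequences [4]. For constant parameters, the computations in [7, Section IV.B] indicate that the quadratic stability bound $2(1+\theta)/(1+2\theta)$ is the true one. The expression $2(1-\theta)$ is familiar as a sufficient step size bound for the heavy ball method with constant parameters [6]. We know of no earlier sharp bound for minimization with freely varying parameters.

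Our proofs use function values through convex, nonquadratic Lyapunov functions, an idea that is standard for switched linear systems [14]. The constant $3.04\ldots$ is not new. It is the classical stability bound for the scalar equation $\ddot x+\dot x+b(t)x=0$ with $0\le b\le B$ (see [15] for the theory of such equations). We show that it also governs the algorithm for nonquadratic functions in every dimension.

Section 2 reduces the iteration to one for a smooth convex function. Section 3 contains the bounds, Section 4 the example in $\mathbb R^5$, and Section 5 the questions left open.

## 2 Preliminaries and Basic Definitions

Throughout, $K\subseteq\mathbb R^n$ is a linear subspace and $h:\mathbb R^n\to\overline{\mathbb R}$ is proper and lower semicontinuous, with $K\subseteq\operatorname{dom}h$ and $\arg\min_Kh\neq\emptyset$. We normalize $\min_Kh=0$ and write

$$\operatorname{Prox}_h(K,y):=\arg\min_{x\in K}\left\{h(x)+\tfrac12\|x-y\|^2\right\}.$$

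**Definition 2.1.** ([9]) *The function $h$ is prox-convex on $K$ with value $\alpha>0$ if, for each $y\in K$, the set $\operatorname{Prox}_h(K,y)$ is nonempty and its elements $z$ satisfy*

$$h(x)\ge h(z)+\alpha\langle y-z,x-z\rangle,\quad\forall\,x\in K.\tag{2.1}$$

We assume this from now on. It holds with $\alpha=1$ when $h$ is convex. By [9, Proposition 3.3], the map $T:=\operatorname{Prox}_h(K,\cdot)$ is single-valued and firmly nonexpansive on $K$.

**Lemma 2.1.** *There is a convex function $\varphi:K\to\mathbb R$ with $\min\varphi=0$ such that $\varphi(Ty)=h(Ty)/\alpha$ and $y-Ty\in\partial\varphi(Ty)$ for all $y\in K$.*

*Proof.* Set $\varphi(x):=\sup_{y\in K}\{h(Ty)/\alpha+\langle y-Ty,x-Ty\rangle\}$. By (2.1), $\varphi\le h/\alpha$, so the affine function indexed by $y$ touches $\varphi$ at $Ty$. Taking $y\in\arg\min_Kh$, for which $Ty=y$, gives $\min\varphi=0$. □

Hence $T$ is the proximity operator of $\varphi$ in the Euclidean space $K$. The Moreau envelope

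$$f(y):=\min_{z\in K}\left\{\varphi(z)+\tfrac12\|y-z\|^2\right\}=\tfrac1\alpha h(Ty)+\tfrac12\|y-Ty\|^2\tag{2.2}$$

is convex, and $\nabla f=I-T$ is $1$-Lipschitz (see [5]). In particular, for $w,\Delta\in K$,

$$f(w+\Delta)\le f(w)+\langle\nabla f(w),\Delta\rangle+\tfrac12\|\Delta\|^2,\qquad\|\nabla f(w)\|^2\le2f(w).\tag{2.3}$$

## 3 The Parameter Range of the Algorithm

We consider the following method from [10].

**Algorithm 1**

**Step 0.** Take $x^0=x^{-1}\in K$, $\theta\in[0,1[$, $0<\rho'\le\rho''<2$ and $k=0$.

**Step 1.** Choose $\theta_k\in[0,\theta]$, and set $y^k=x^k+\theta_k(x^k-x^{k-1})$ and $z^k=Ty^k$.

**Step 2.** Choose $\rho_k\in[\rho',\rho'']$, and set $x^{k+1}=(1-\rho_k)y^k+\rho_kz^k$.

**Step 3.** Increase $k$ by one and return to Step 1.

**Definition 3.1.** *The pair $(\theta,\rho'')$ is safe if $\{x^k\}_k$ converges to a point of $\arg\min_Kh$ for all $n$, $K$, $h$ as in Section 2 and all choices of $x^0$, $\rho'$, $\{\theta_k\}_k$, $\{\rho_k\}_k$ allowed in Algorithm 1. We set $\rho^*(\theta):=\sup\{\rho'':(\theta,\rho'')\text{ is safe}\}$.*

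A safe pair remains safe when either entry is decreased.

**Remark 3.1.** In [10] the algorithm stops if $z^k=y^k$. This test does not affect our negative results. Indeed, add a variable $t$ with $t^0=1$, and add $Lt^2/2$ to the convex objective. The $t$-coordinate of $y^k$ is a polynomial in $L/(1+L)$ with constant term $1$. So for all but countably many $L>0$, the test is never met.

The next result is [10, Theorem 3.1]. Its last assertion is established in the proof given there.

**Lemma 3.1.** *If $\sum_k\theta_k\|x^k-x^{k-1}\|^2<+\infty$, then $\{x^k\}_k$, $\{y^k\}_k$ and $\{z^k\}_k$ converge to a common point of $\arg\min_Kh$, and $\sum_kh(z^k)<+\infty$.*

### 3.1 Convergence analysis

Fix $\theta\in\,]0,1[$ and put $\varepsilon:=1-\theta$. To a state $(x,v)\in K\times K$ we attach

$$y:=x+\theta v,\qquad g:=\nabla f(y),\qquad p:=x+\frac\theta\varepsilon v,\qquad d:=p-y=\frac{\theta^2}\varepsilon v.$$

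The point $p$, used for the heavy ball method in [6], is where inertia alone would bring the iterates to rest. For $\rho\ge0$, define

$$S_\rho(x,v):=(y-\rho g,\ \theta v-\rho g).$$

With $v^k:=x^k-x^{k-1}$ and $\tilde v^k:=(\theta_k/\theta)v^k$, Algorithm 1 reads $(x^{k+1},v^{k+1})=S_{\rho_k}(x^k,\tilde v^k)$.

A superscript $+$ denotes evaluation at $S_\rho(x,v)$. With $\gamma:=\rho/\varepsilon$, one has

$$p^+=p-\gamma g,\qquad y^+=y+\varepsilon d-\gamma(1-\theta^2)g,\qquad d^+=\theta d-\gamma\theta^2g.\tag{3.1}$$

Moreover, (2.3) and the convexity of $f$ give

$$f(x^+)\le f(y)-\rho\left(1-\tfrac\rho2\right)\|g\|^2\le f(x)+\theta\langle g,v\rangle-\rho\left(1-\tfrac\rho2\right)\|g\|^2.\tag{3.2}$$

The following principle reduces all parameter sequences to a single step with the largest parameters.

**Proposition 3.1.** *Let $\rho\in\,]0,2[$ and let $V:K\times K\to\mathbb R$ be convex. Assume that, for some $\kappa,\nu>0$,*

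(a) *$\max\{f(x),f(p)\}\le V(x,v)\le f(x)+\kappa\|v\|(\|\nabla f(x)\|+\|v\|)$ at all states;*

(b) *either $V^+\le V-\nu\|v\|^2$ at all states, or $V^+\le V-\nu\|g\|^2$ at all states.*

*Then every run of Algorithm 1 with $\rho''\le\rho$ converges to a point of $\arg\min_Kh$, and $h(z^k)=o(1/k)$.*

*Proof.* Since $\|v^+\|^2\le\theta\|v\|^2+\rho^2\|g\|^2/\varepsilon$, adding a small multiple of $\|v\|^2$ to $V$ turns the second alternative in (b) into the first. So we assume the first.

By (a), $V(x,0)=f(x)$ and $V(p,0)=f(p)$ are both at most $V(x,v)$. As $S_0(x,v)=\theta(x,v)+\varepsilon(p,0)$, convexity yields

$$V(x,tv)\le V(x,v)\quad\forall\,t\in[0,1],\qquad V(S_0(x,v))\le V(x,v).$$

Now $S_{\rho_k}=(1-\rho_k/\rho)S_0+(\rho_k/\rho)S_\rho$. Hence $V_k:=V(x^k,v^k)\ge0$ satisfies

$$V_{k+1}\le V_k-\frac{\nu\rho'}\rho\|\tilde v^k\|^2,$$

so $\{\tilde v^k\}_k$ is square summable. The numbers $\rho_k(1-\rho_k/2)$ are bounded away from zero. Summing (3.2) and using Young's inequality, we find that $g^k:=\nabla f(y^k)$ is square summable. Therefore so is $v^{k+1}=\theta\tilde v^k-\rho_kg^k$, and Lemma 3.1 gives convergence.

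By Lemma 3.1 and (2.2), $\sum_kf(y^k)<+\infty$. Since $f(x^{k+1})\le f(y^k)$, (a) and (2.3) give $\sum_kV_k<+\infty$. Being nonincreasing, $V_k=o(1/k)$. Finally, $y^k$ lies between $x^k$ and $x^k+\theta v^k/\varepsilon$, whence $h(z^k)/\alpha\le f(y^k)\le V_k$. □

For large inertia, we will build $V$ from the functions

$$U:=f(x)+\frac1{2\rho}\|v\|^2,\qquad W_{s,C}:=f(y+sd)+\frac{C-s^2}2\|d\|^2\quad(s>0,\ C\ge s^2).$$

They are convex in $(x,v)$, and by (2.3) they obey the upper bound in (a). We also write $Q_{s,C}(g,d):=\|g\|^2+2s\langle g,d\rangle+C\|d\|^2$.

**Lemma 3.2.** *One has $U^+\le U-\frac12\rho(1-\rho)\|g\|^2$. Furthermore, for two pairs $(s,C)$ and $(\tilde s,\tilde C)$,*

$$W^+_{\tilde s,\tilde C}-W_{s,C}\le\tfrac12Q_{\tilde s,\tilde C}(g+y^+-y,d^+)-\tfrac12Q_{s,C}(g,d)-\langle\zeta,\Delta\rangle,\tag{3.3}$$

*where $\Delta:=y^++\tilde sd^+-y-sd$, and $\zeta:=T(y+sd)-Ty$ satisfies $\|\zeta\|^2\le s\langle\zeta,d\rangle$.*

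*Proof.* For the first claim, add $\|\theta v-\rho g\|^2/(2\rho)$ to (3.2). For (3.3), apply (2.3) at $w=y+sd$, where $\nabla f(w)=g+sd-\zeta$, and use

$$Q_{\tilde s,\tilde C}(g+y^+-y,d^+)=\|g+sd+\Delta\|^2+(\tilde C-\tilde s^2)\|d^+\|^2.$$

The estimate on $\zeta$ is the firm nonexpansiveness of $T$. □

### 3.2 Necessary conditions

The obstruction is a resonance, in which a few large relaxation parameters alternate with many small ones. Let $M_\rho$ be the $2\times2$ matrix of $S_\rho$ when $K=\mathbb R$ and $g=y$. Let $P_j(\theta,\rho)$ be the value of $p$ at the state $M_\rho^j(1,0)$. By (3.1),

$$P_1=1-\gamma,\qquad P_2=1-2\gamma+(1-\theta^2)\gamma^2.\tag{3.4}$$

**Proposition 3.2.** *Assume that $|P_j(\theta,\rho'')|>1$ for some $j\ge1$. Then there are $L>0$, $\rho'\in\,]0,\rho'']$ and a periodic sequence $\rho_k\in\{\rho',\rho''\}$ such that Algorithm 1, with $K=\mathbb R$, $h(x)=Lx^2/2$, $x^0=1$ and $\theta_k\equiv\theta$, generates an unbounded sequence. In particular, no pair with $\rho''>2(1-\theta)$ is safe.*

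*Proof.* As $m\to\infty$, $M_0^m$ tends to the projection $\Pi(x,v):=(p,0)$. The matrix $\Pi M_{\rho''}^j$ has the eigenvalues $0$ and $P_j$, and $(1,0)$ is an eigenvector for $P_j$.

For the given $h$, one has $g=\ell y$ with $\ell=L/(1+L)$. A period consisting of $j$ steps with $\rho''$ followed by $m$ steps with $\rho'$ therefore acts as $M_{\ell\rho'}^mM_{\ell\rho''}^j$. This matrix is arbitrarily close to $\Pi M_{\rho''}^j$ if we take $m$ large, and then $\rho'$ small and $L$ large. It then has a simple eigenvalue of modulus greater than $1$ whose spectral projection does not annihilate $(1,0)$. The last assertion is the case $j=1$. □

**Remark 3.2.** The case $j=2$ gives $\rho^*(\theta)\le2(1-\theta)/(1+\sqrt{2\theta^2-1})$ for $\theta>1/\sqrt2$.

### 3.3 The exact bound for moderate inertia

Our first main result shows that the case $j=1$ is the only obstruction when $\theta<\sqrt{2/5}$.

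**Theorem 3.1.** *Let $0<\theta<\sqrt{2/5}$. Then $(\theta,\rho'')$ is safe if and only if $\rho''\le2(1-\theta)$. In that case, $h(z^k)-\min_Kh=o(1/k)$ along every run.*

*Proof.* Necessity is Proposition 3.2. For sufficiency, take $\rho=2\varepsilon$ and put $u:=-v/(2\varepsilon)$, $w:=p+u$ and $z:=Ty=y-g$. Then

$$x=p+2\theta u,\qquad y=p+2\theta^2u,\qquad p^+=p-2g,\qquad u^+=g+\theta u,$$

and consequently

$$w-z=g+(1-2\theta^2)u,\qquad w^+-z=\theta(1-2\theta)u.\tag{3.5}$$

Define

$$V(x,v):=\inf_{q\in K}\left\{\varphi(q)+\tfrac12\big(\|w-q\|+\|u\|\big)^2\right\}.$$

This function is convex, being a partial infimum of a jointly convex function. Both $x$ and $p$ lie within distance $\|u\|$ of $w$, so $V\ge\max\{f(x),f(p)\}$ by (2.2). The choice $q=Tx$ gives $V\le\varphi(Tx)+\frac12(\|\nabla f(x)\|+2\|u\|)^2$. Thus condition (a) of Proposition 3.1 holds.

Set $a:=|1-4\theta^2|\le1$ and $b:=\theta|1-2\theta|$. Choosing $q=z$ in $V^+$ and using (3.5), we obtain

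$$\begin{aligned}2V^+-2\varphi(z)&\le\big(b\|u\|+\|g+\theta u\|\big)^2\\&\le\|g\|^2+2\theta\langle g,u\rangle+2b\|g\|\|u\|+(b+\theta)^2\|u\|^2.\end{aligned}\tag{3.6}$$

To bound $V$ from below, take $q\in K$ and put $r:=\|w-q\|$. Since $g\in\partial\varphi(z)$, (3.5) gives

$$\varphi(q)\ge\varphi(z)+\|g\|^2+(1-2\theta^2)\langle g,u\rangle-r\|g\|.$$

Since $a\le1$ and $r\ge0$, we also have

$$(r+\|u\|)^2-2r\|g\|\ge\|u\|^2+r^2-2r(\|g\|-a\|u\|)\ge\|u\|^2-(\|g\|-a\|u\|)^2.$$

Together these yield

$$2V-2\varphi(z)\ge\|g\|^2+2(1-2\theta^2)\langle g,u\rangle+2a\|g\|\|u\|+(1-a^2)\|u\|^2.\tag{3.7}$$

Subtract (3.6) from (3.7). Because $|1-\theta-2\theta^2|=(1+\theta)|1-2\theta|=a-b$, the mixed terms have a nonnegative sum. Hence $2(V-V^+)\ge(1-a^2-(b+\theta)^2)\|u\|^2$, where

$$1-a^2-(b+\theta)^2=\begin{cases}4\theta^2(1+2\theta-5\theta^2),&\theta\le1/2,\\4\theta^2(2-5\theta^2),&\theta\ge1/2.\end{cases}$$

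This number is positive, so Proposition 3.1 applies. □

Combining Theorem 3.1 with Proposition 3.2 settles every case in which unrelaxed or over-relaxed steps are allowed.

**Corollary 3.1.** *Let $2-2\sqrt{2/5}<\rho''<2$, where $2-2\sqrt{2/5}=0.735\ldots$ Then $(\theta,\rho'')$ is safe if and only if $\theta\le1-\rho''/2$.*

**Remark 3.3.** The pairs $(0.3,1.4)$ and $(0.2,1.6)$ used in the experiments of [10, Example 4.1] violate (1.1). Both lie exactly on the boundary found here.

### 3.4 Large inertia

We first give an explicit bound, which exceeds $\rho_0(\theta)$ for every $\theta>1/2$.

**Theorem 3.2.** *If $1/2<\theta<1$, then $(\theta,2(1-\theta)^2)$ is safe.*

*Proof.* Take $\rho=2\varepsilon^2$, so that $\gamma=2\varepsilon<1$. Put

$$\tau:=\frac2{1+2\theta},\qquad s:=1-\tau\in\,]0,\tfrac13[,\qquad\beta:=1-\frac\gamma\tau=\theta(2\theta-1)\in\,]0,1[.$$

Let $W:=W_{s,1}$ and $V:=\max\{U,W,f(p)\}$. This $V$ is convex and satisfies condition (a) of Proposition 3.1. It suffices to bound each of $U^+$, $W^+$ and $f(p^+)$ by $V-\nu\|g\|^2$. For $U^+$, use Lemma 3.2.

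For $W^+$, note that $Q_{s,1}(g,d)=\|g+d\|^2-2\tau\langle g,d\rangle$. Expanding with (3.1) gives

$$\tfrac12Q_{s,1}(g,d)-\tfrac12Q_{s,1}(g+y^+-y,d^+)=\varepsilon\tau\theta\big(\|g\|^2+2\beta\langle g,d\rangle+\|d\|^2\big)+\tau\gamma^2\theta^2(1-\theta^2)\|g\|^2.$$

In (3.3) we have $\Delta=\varepsilon\tau d-\eta g$, where $\eta:=\gamma(1-\tau\theta^2)\in\,]0,2\varepsilon\tau]$. Put $G:=g+\beta d$. Since $\langle\zeta,d\rangle\ge3\|\zeta\|^2$,

$$-\langle\zeta,\Delta\rangle=\eta\langle\zeta,G\rangle-(\varepsilon\tau+\eta\beta)\langle\zeta,d\rangle\le\varepsilon\tau\big(2\|\zeta\|\|G\|-3\|\zeta\|^2\big)\le\frac{\varepsilon\tau}3\|G\|^2.$$

Hence, for some $\nu>0$,

$$W^+\le W-\varepsilon\tau\left((\theta-\tfrac13)\|G\|^2+\theta(1-\beta^2)\|d\|^2\right)\le W-\nu\|g\|^2.$$

For $f(p^+)$, note that $p-g-Ty=d$, so (2.2) gives $f(p-g)\le f(y)+\frac12\|d\|^2-\frac12\|g\|^2$. The function $t\mapsto f(y+td)+\frac{1-t^2}2\|d\|^2$ is concave, so $W\ge\tau(f(y)+\frac12\|d\|^2)+sf(p)$. It follows that

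$$f(p^+)\le(1-\gamma)f(p)+\gamma f(p-g)\le\beta f(p)+(1-\beta)W-\tfrac\gamma2\|g\|^2.\qquad\square$$

We now determine the best constant as $\theta\to1$. For $B>1/4$, let $\chi$ solve $\chi''+\chi'+B\chi=0$ with $\chi(0)=1$ and $\chi'(0)=0$. With $\omega:=\sqrt{B-1/4}$, one has $\chi'(t)=-(B/\omega)e^{-t/2}\sin\omega t$. The first positive zero $t_B$ of $\chi$ satisfies

$$t_B=\frac{\pi-\arctan2\omega}\omega,\qquad\chi'(t_B)=-\sqrt B\,e^{-t_B/2}.$$

As $t_B$ decreases with $B$, the equation $t_B=\ln B$ has a unique solution $B^*=3.04\ldots$

For a smooth path $t\mapsto(s(t),C(t))$, define $m:=1+s'-s-BC$ and

$$A:=\begin{pmatrix}0&1\\-B&-1\end{pmatrix},\qquad Q:=\begin{pmatrix}1&s\\s&C\end{pmatrix},\qquad R:=-(Q'+A^\top Q+QA)=\begin{pmatrix}2sB&-m\\-m&2C-2s-C'\end{pmatrix}.$$

Call the path *admissible* if, at all times, $R$ is positive definite and $m+2BC>B/2$. Note that $m$ and $R$ depend affinely on the path.

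**Lemma 3.3.** *Let $1/4<B<B^*$. There is an admissible path on an interval $[0,\bar t\,]$, $\bar t>0$, with $0<s\le1$, $C>s^2$ and $s(\bar t\,)=1$, such that the constant path $(s(0),C(0))$ is also admissible.*

*Proof.* Put $\psi(t):=\chi(-t)$. The formula for $\chi'$ gives $\psi'=e^t\chi'$, and then $\psi''-\psi'+B\psi=0$ gives $\psi=e^t(\chi+\chi'/B)$. On $]0,t_B]$, where $\chi'<0$, set

$$s_1:=\frac{\psi-\chi}{\chi'},\qquad C_1:=\frac{e^t}B-\frac{s_1\chi}{\chi'}.$$

The derivative $(\chi-\psi)'=(1-e^t)\chi'$ is positive there and is of order $t^2$ at $0$. Hence $s_1>0$, and the path extends analytically to $t=0$ with value $(0,1/B)$. At the other end, $s_1(t_B)=C_1(t_B)=e^{t_B}/B>1$.

Let $\xi:=(\chi,\chi')^\top$, so that $\xi'=A\xi$. By construction, $\lambda:=Q_1\xi=(\psi,\psi'/B)^\top$, and this vector solves $\lambda'=-A^\top\lambda$. Thus $R_1\xi=0$. A singular symmetric $2\times2$ matrix with a positive diagonal entry is positive semidefinite, so $R_1\succeq0$. The first row of $R_1\xi=0$ gives $m_1+2BC_1=2e^t\ge2$. Both relations extend to $t=0$ by continuity. The constant path $(0,1/B)$ also has $R\succeq0$ and $m+2BC=2$.

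The constant path $(s_0,C_0):=(1/5,4/(5B))$ has $m=0$. Since $B<16/5$, it is admissible and $C_0>s_0$. Let $(s,C)$ be the convex combination of $(s_0,C_0)$ and $(s_1,C_1)$ for which $s(t_B)=1$. Both weights are positive, so this path and the constant path $(s(0),C(0))$ are admissible. Moreover, $s>0$ and $s(0)<1$.

Since $C(t_B)>1$, the matrix $Q(t_B)$ is positive definite. The form $\xi^\top Q\xi$ is nonincreasing along every solution of $\xi'=A\xi$, so $Q(t)$ is positive definite for all $t\le t_B$. This means $C>s^2$. Let $\bar t$ be the first time at which $s=1$. □

**Theorem 3.3.** *One has $\lim_{\theta\to1}\rho^*(\theta)/(1-\theta)^2=B^*$.*

*Proof.* Take $\rho=B\varepsilon^2$, so that $\gamma=B\varepsilon$.

Let $B>B^*$. When $g=y$, the recursion (3.1) for $(y,d)$ has the matrix $I+\varepsilon A+O(\varepsilon^2)$. For $j=\lfloor t_B/\varepsilon\rfloor$ and $\varepsilon\to0$, we get $P_j\to\chi(t_B)+\chi'(t_B)<-1$. By Proposition 3.2, $(\theta,\rho)$ is not safe for small $\varepsilon$.

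Now let $1/4<B<B^*$. Take the path of Lemma 3.3 and write $W_t:=W_{s(t),C(t)}$. For $0\le t\le\bar t-\varepsilon$, apply (3.3) to the values of the path at $t$ and $t+\varepsilon$. By (3.1),

$$\Delta=\varepsilon\big((m+BC)d-sBg\big)+O\big(\varepsilon^2(\|g\|+\|d\|)\big).$$

Since $\|\zeta\|\le\|d\|$, Taylor expansion gives

$$W_{t+\varepsilon}^+-W_t\le-\varepsilon E+O(\varepsilon^2)(\|g\|^2+\|d\|^2),\qquad E:=\tfrac12R(g,d)+\langle\zeta,(m+BC)d-sBg\rangle.$$

Here $R(g,d):=R_{11}\|g\|^2+2R_{12}\langle g,d\rangle+R_{22}\|d\|^2$, and the implied constants depend only on $B$.

Put $G:=g-\frac m{2sB}d$ and $\mu:=\det R/(4sB)>0$. Using admissibility and $\langle\zeta,d\rangle\ge\|\zeta\|^2/s\ge s\|\zeta\|^2$, we find

$$E=sB\|G\|^2-sB\langle\zeta,G\rangle+\left(\tfrac m2+BC\right)\langle\zeta,d\rangle+\mu\|d\|^2\ge sB\left\|G-\tfrac12\zeta\right\|^2+\mu\|d\|^2.$$

By compactness of $[0,\bar t\,]$ and $\|\zeta\|\le\|d\|$, there is $\nu>0$, depending only on $B$, with $E\ge2\nu(\|g\|^2+\|d\|^2)$. For small $\varepsilon$, therefore,

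$$W_{t+\varepsilon}^+\le W_t-\nu\varepsilon\|g\|^2,\quad\forall\,t\in[0,\bar t-\varepsilon].\tag{3.8}$$

By continuity, the constant paths $(s(t),C(t))$ are admissible for all $t$ in some interval $[0,t_0]$ with $t_0>0$. The same computation applies to them uniformly. After decreasing $\nu$, it gives for small $\varepsilon$

$$W_t^+\le W_t-\nu\varepsilon\|g\|^2,\quad\forall\,t\in[0,\varepsilon].\tag{3.9}$$

Let $V$ be the maximum of $U$ and the functions $W_{\bar t-j\varepsilon}$, $0\le j\le\lfloor\bar t/\varepsilon\rfloor$. It is convex. It satisfies condition (a) of Proposition 3.1 because $U\ge f(x)$ and $W_{\bar t}\ge f(p)$. Lemma 3.2, (3.8) and (3.9) give condition (b). The required smallness of $\varepsilon$ depends only on $B$, so $(\theta,B\varepsilon^2)$ is safe for all $\theta$ close to $1$. □

## 4 A Counterexample Beyond Quadratic Functions

In Theorems 3.1 and 3.3 the sharp bound comes from quadratic functions. We show that this is not so for every $\theta$. For the heavy ball method with constant parameters, a gap between quadratic and general convex functions is known from [11]. We borrow from [8] the idea of attracting cycles built on roots of unity, and combine three frequencies.

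**Theorem 4.1.** *There is $\delta_0>0$ such that the following holds whenever $1/\sqrt2-\delta_0<\theta<1/\sqrt2$ and $2-\delta_0<\rho''/(1-\theta)<2$.*

(a) *Every run of Algorithm 1 on a convex quadratic function having a minimizer converges to a minimizer.*

(b) *There are a coercive convex function $h:\mathbb R^5\to\mathbb R$, a starting point, a number $\rho'\in\,]0,\rho'']$ and a periodic sequence $\rho_k\in\{\rho',\rho''\}$ for which Algorithm 1, with $K=\mathbb R^5$ and $\theta_k\equiv\theta$, does not converge.*

*In particular, $\rho^*(\theta)<2(1-\theta)$ for these $\theta$.*

*Proof.* (a): After translating and diagonalizing, we may assume that $K=\mathbb R$ and $g=\ell y$ with $0\le\ell<1$. If $\ell=0$, the sequence is constant. Otherwise, put $N:=\max\{|p|,|x-v|\}$ and observe that

$$x=(1-\theta)p+\theta(x-v),\qquad y=(1-\theta^2)p+\theta^2(x-v).$$

Thus $|x|\le N$, and by convexity, replacing $v^k$ with $\tilde v^k$ does not increase $N$. A step with $t:=\ell\rho_k/\varepsilon$ gives $x^+-v^+=x$ and

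$$|p^+|\le\big(|1-t(1-\theta^2)|+t\theta^2\big)N=\max\{1-t(1-2\theta^2),\,t-1\}\,N\le qN,$$

with $q<1$ independent of $k$. Hence $N_{k+1}\le N_k$ and $|x^{k+1}|\le(\theta+\varepsilon q)N_k$. It follows that $N_{k+2}\le(\theta+\varepsilon q)N_k$, so $x^k\to0$.

(b): Identify $\mathbb R^5$ with $\mathbb R\times\mathbb C^2$, using the inner product $\operatorname{Re}(\bar ab)$ on $\mathbb C$. Let $\xi:=e^{\mathrm i\pi/3}$ and $\Omega:=\operatorname{diag}(-1,\xi,-\xi)$. This is an isometry of order $6$ with $\sum_{l=0}^5\Omega^l=0$. Define $t>0$ by $\sqrt3\,t^2=20\sqrt3-4$. For small $\delta,\sigma>0$, define vectors $g_1,g_2$ and values $h_1,h_2$ by

$$g_1+g_2=\left(\tfrac32,\ \sigma t,\ 4\sqrt3\,\sigma\right),\qquad g_2=\left(\tfrac12,\ \mathrm i\sigma\delta,\ \sigma(1-\mathrm i)\right),\qquad h_1=\tfrac38,\quad h_2=0.$$

With $\gamma:=\rho''/\varepsilon$, put

$$\bar p:=\gamma(I-\Omega)^{-1}(g_1+g_2),\qquad z_1:=\bar p-g_1,\qquad z_2:=\bar p-\gamma(1-\theta^2)g_1-g_2.$$

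We claim that, for $(\theta,\gamma)$ near $(1/\sqrt2,2)$,

$$h_i+\langle g_i,\Omega^lz_j-z_i\rangle<h_j\quad\text{for }i,j\in\{1,2\},\ 0\le l\le5,\ (j,l)\ne(i,0).\tag{4.1}$$

By continuity, it suffices to check this at $(1/\sqrt2,2)$. There,

$$z_2=(I+\Omega)(I-\Omega)^{-1}(g_1+g_2)=\left(0,\ \mathrm i\sqrt3\,\sigma t,\ -4\mathrm i\sigma\right),\qquad z_1=z_2+g_2.$$

We distinguish three cases.

(i) If $i=j=2$, the inner product in (4.1) equals

$$\sigma^2\operatorname{Re}\left[\sqrt3\,t\delta(\xi^l-1)+(4-4\mathrm i)\big((-\xi)^l-1\big)\right].$$

The first summand has negative real part. The real part of the second is $0$ or $-6\pm2\sqrt3<0$.

(ii) If $i=j=1$ and $l\in\{2,4\}$, then $(-\xi)^l=\xi^l$. The inner product equals $\sigma^2\operatorname{Re}[c(\xi^l-1)]$, where

$$c=(t+\mathrm i\delta)\,\mathrm i(\sqrt3\,t+\delta)+(4\sqrt3-1-\mathrm i)(1-5\mathrm i)=4\sqrt3-6+O(\delta).$$

As $4\sqrt3>6$, the inner product is negative for small $\delta$. We fix such a $\delta$.

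(iii) In the remaining cases, the real coordinate decides. Up to $O(\sigma^2)$, the inner product is $-1$ for $i=j=1$ and odd $l$, it is $-1/2$ for $(i,j)=(1,2)$, and it is $\pm1/4$ for $(i,j)=(2,1)$. Since $1/4<h_1-h_2<1/2$, fixing a small $\sigma$ proves (4.1).

Choose $\delta_0$ so that (4.1) holds in the stated parameter range, and define

$$h(x):=\max_{i,l}\left\{h_i+\langle\Omega^lg_i,x-\Omega^lz_i\rangle+\mu\|x-\Omega^lz_i\|\right\},\qquad\mu>0.$$

This function is convex and $\Omega$-invariant, and averaging over $l$ shows that it is coercive. By (4.1), for small $\mu$ the piece $(i,0)$ is active at $z_i$. So $\partial h(z_i)$ contains the ball of radius $\mu$ around $g_i$, and $\nabla f(y)=y-z_i$ near $z_i+g_i$.

Start at the state $(\bar p,0)$. Two steps with $\rho''$ evaluate $\nabla f$ at $z_1+g_1$ and $z_2+g_2$, and they move $p$ to $\bar p-\gamma(g_1+g_2)=\Omega\bar p$. Let $\Omega$ act on both entries of a state, and let $\Pi(x,v)=(p,0)$ as before. Then $F_0:=\Omega^{-1}\Pi S_{\rho''}^2$ fixes $(\bar p,0)$.

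Near this point, $F_0$ is affine with linear part $(\Pi M_{\rho''}^2)\otimes\Omega^{-1}$, whose spectral radius is $|P_2|$. Since $\theta^2<1/2$ and $0<\gamma<2$, (3.4) gives $|P_2|<1$. In a suitable norm, therefore, $F_0$ maps a small closed ball $\mathcal B$ around $(\bar p,0)$ into a strictly smaller concentric ball. The real coordinate of $\bar p$ is $3\gamma/4$, so we may assume that the real coordinate of $x$ is at least $\gamma/2$ on $\mathcal B$.

For $m$ large, and then $\rho'$ small, the map $F:=\Omega^{-1}S_{\rho'}^mS_{\rho''}^2$ is uniformly close to $F_0$ on $\mathcal B$. Hence $F(\mathcal B)\subseteq\mathcal B$. Run Algorithm 1 from $x^0=\bar p$, repeating two steps with $\rho''$ followed by $m$ steps with $\rho'$. The maps $S_\rho$ commute with $\Omega$, so after $l$ periods the state lies in $\Omega^l\mathcal B$. The real coordinate of $x^{(m+2)l}$ thus alternates in sign and has modulus at least $\gamma/2$. □

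## 5 Conclusions

For freely varying parameters, the convergence region of the relaxed-inertial proximal point algorithm is now known exactly for $\theta<\sqrt{2/5}$, and to leading order as $\theta\to1$. In the ranges where we prove safety, the inertial parameters need not be monotone, and Proposition 3.1 gives the last-iterate rate $o(1/k)$ for the function values.

We have not determined $\rho^*(\theta)$ for any fixed $\theta\ge\sqrt{2/5}$. Theorem 4.1 shows that the formula $2(1-\theta)$ fails before $1/\sqrt2$, and that a complete answer cannot come from quadratic functions alone. Our counterexamples also use a small $\rho'$, so the exact region for a prescribed ratio $\rho''/\rho'$ remains to be found.
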